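\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
\LARGE How many samples can be combined? Sharp efficiency limits for common mean estimators under unknown and ordered variances
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when the common mean of $k$ samples with unknown variances can be estimated as accurately as with known variances, assuming only that the kurtosis is at most $\kappa$. The classical estimators are functions of the sample means and sample variances. For samples of size $n$ we show that the minimax efficiency of the class of all such functions is $1$ if $k\ll n$, exactly $2/5$ if $n\ll k\ll n^2$, and $0$ if $k\gg n^2$. For arbitrary sample sizes $n_i$, this class contains an efficient estimator if and only if $\sum_i 1/n_i\to0$. If the individual observations are available, the necessary and sufficient condition becomes $\sum_i(1-1/\kappa)^{n_i}\to0$, so that exponentially many samples can be combined. An estimator with jackknife weights reaches this limit, and matching upper and lower bounds hold for every design. If the order of the variances is known, both limits disappear: means and variances suffice, and only the most precise sample has to be large. All results are uniform over the variances.
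\end{abstract}

\textit{Keywords:} Common mean; Graybill--Deal estimator; Incidental parameters; Jackknife; Meta-analysis; Minimax efficiency; Order constraint; Summary statistics

\section{Introduction}

We study how accurately the common mean of many independent samples can be estimated when neither their variances nor the shapes of their distributions are known. Such data arise when laboratories, sensors or separate studies measure the same quantity. With known variances, one weights each sample mean by the inverse of its variance. We call this the oracle estimator. How to imitate it is a classical question, studied for normal samples by \citet{Coc}, \citet{NS} and \citet{GD}. The Graybill--Deal (GD) estimator inserts the sample variances into the oracle's weights.

\citet{SC} removed the normality assumption. For two samples they proved a central limit theorem and the consistency of the jackknife variance estimator, for a large class of estimators built from the sample means and variances, including those designed for ordered variances. In the sensor and big data applications that motivate their work, however, the number $k$ of samples may be far larger than the size $n$ of a sample. This raises three questions. Do means and variances still carry the relevant information? How many samples can be combined by any method? What is gained by knowing the order of the variances? We answer all three under a bound on the kurtosis.

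Under skewness a sample mean is correlated with its estimated weight. The resulting bias is well known, see \citet{AS}, and it makes the GD estimator inconsistent for fixed $n$, see \citet{CC}. These are statements about particular estimators. We show that the loss lies in the summary statistics themselves. Once $k\gg n$, every function of the sample means and variances loses at least $60\%$ of the information in the worst case, and this figure is exact as long as $k\ll n^2$. For $k\gg n^2$, no such function attains even the oracle's rate of convergence. This contrasts with the theorem of \citet{LZ} that, in standard models with a fixed number of studies, meta-analysis of summary statistics is as efficient as the analysis of individual data.

With access to the individual observations the bias can be reduced. For general $M$-estimators and heterogeneous samples, \citet{GC} prove efficiency of inverse variance weighting for $k=o(n)$, and of a debiased version based on sample splitting for $k=o(n^2)$. They assume comparable sample sizes and variances bounded above and below. Bias corrections for parametric panel models, such as those of \citet{HN}, likewise allow polynomial growth of $k$. We find the exact limit for the common mean, with no restriction on variances or sample sizes. It is exponential in $n$, and its base is determined by the kurtosis bound. A different line of work treats one normal or symmetric observation per sample, where the oracle cannot be matched in general and one asks for optimal rates, see \citet{DLLZ}, \citet{CV} and \citet{HSS}.

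An order restriction on two variances yields improvements in finite samples, but none in the limit distribution. For many samples its effect is of first order. We show that it restores full efficiency for every $k$, even if only means and variances are reported.

Section~\ref{sec:summary} introduces the model and treats estimators based on means and variances. Section~\ref{sec:raw} studies arbitrary estimators and constructs the jackknife weights. Ordered variances are considered in Section~\ref{sec:order}, and Section~\ref{sec:comp} compares the three settings. Auxiliary results and the two longer proofs are given in the appendices.

\section{Common mean estimators based on sample means and variances}
\label{sec:summary}

Fix $\kappa>1$. A \emph{design} consists of $k\ge2$ and sample sizes $n_1,\dots,n_k\ge1$. Put $m=\min_i n_i$.

\medskip\noindent
\textbf{Assumption (K):} The observations $X_{ij}\sim F_i$, $1\le j\le n_i$, $1\le i\le k$, are independent, with common mean $\mu$, variances $\sigma_i^2\in(0,\infty)$ and $E(X_{ij}-\mu)^4\le\kappa\sigma_i^4$.
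\medskip

Let $\calP$ be the set of all joint laws satisfying (K), and $\calP_\le$ the subset with $\sigma_1^2\le\dots\le\sigma_k^2$. Write $\ol X_i$ for the sample means and $S_i^2$ for the unbiased sample variances ($S_i^2=0$ if $n_i=1$). An estimator is \emph{summary-based} if it is a function of $(\ol X_i,S_i^2)_{i\le k}$ and the design. The oracle estimator and its variance are
\[
\mu^\circ=V\sum_{i=1}^k\frac{n_i\ol X_i}{\sigma_i^2},\qquad V=\Big(\sum_{i=1}^k\frac{n_i}{\sigma_i^2}\Big)^{-1}.
\]
We measure the distance of estimators $\wh\mu$ and $\wh V$ from these by
\[
d_P(\wh\mu,\wh V)=E_P\min\Big\{1,\ \frac{|\wh\mu-\mu^\circ|}{\sqrt V}+\Big|\frac{\wh V}{V}-1\Big|\Big\},\qquad d_P(\wh\mu)=d_P(\wh\mu,V).
\]
Limits are taken along an arbitrary sequence of designs. The symbols $\Phi$, $\varphi$ and $Z_0$ denote the standard normal distribution function, its density and a variable with this law.

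\begin{definition}
An estimator is \emph{efficient} on $\calP$ if $\sup_{P\in\calP}d_P(\wh\mu)\to0$. A class of estimators has \emph{minimax efficiency} $e\in[0,1]$ on $\calP$ if, for all $x>0$,
\[
\Pi(x):=\sup_{\wh\mu}\inf_{P\in\calP}P\big(|\wh\mu-\mu|\le x\sqrt V\big)\to2\Phi(x\sqrt e)-1,
\]
the supremum being taken over the class. The same terms are used for $\calP_\le$.
\end{definition}

The fourth moments of the independent summands of $(\mu^\circ-\mu)/\sqrt V$ add up to at most $\kappa\max_iV/\sigma_i^2$. By Lyapunov's theorem,
\begin{equation}\label{eq:clt}
(\mu^\circ-\mu)/\sqrt V\stackrel{d}{\to}N(0,1),
\end{equation}
uniformly on $\calP$ if $m\to\infty$, and uniformly on $\calP_\le$ if $n_1\to\infty$.

Throughout, $c$ and $C$ are positive constants depending only on $\kappa$ and on fixed auxiliary functions. Whenever one of our rules is undefined, we put $\wh\mu=\ol X_1$ and $\wh V=1$. None of our estimators uses $\kappa$, whereas the lower bounds also apply to estimators that do.

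\subsection{Unequal sample sizes}

The GD estimator is $\wh\mu_{GD}=\wh V_{GD}\sum_i n_i\ol X_i/S_i^2$, where $\wh V_{GD}=(\sum_i n_i/S_i^2)^{-1}$.

\begin{theorem}\label{th:gd}
A summary-based estimator which is efficient on $\calP$ exists if and only if $\sum_i1/n_i\to0$. For every design and every $P\in\calP$,
\[
d_P(\wh\mu_{GD},\wh V_{GD})\le C\Big(\sum_i1/n_i\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
We may assume $m\ge2$. Put $w_i^*=\min(S_i^{-2},4\sigma_i^{-2})$. By Lemma~\ref{le:var}, $w_i^*=S_i^{-2}$ for all $i$ outside an event of probability at most $\sum_ie^{-cn_i}$, and $\|w_i^*-\sigma_i^{-2}\|_{L_2}\le C\sigma_i^{-2}n_i^{-1/2}$. Hence $\|V\sum_in_iw_i^*-1\|_{L_2}\le Cm^{-1/2}$. For any set $I$ of samples, two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:own}
E\sum_{i\in I}n_i\big|(w_i^*-\sigma_i^{-2})(\ol X_i-\mu)\big|\le C\sum_{i\in I}\sigma_i^{-1}\le CV^{-1/2}\Big(\sum_{i\in I}1/n_i\Big)^{1/2}.
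\end{equation}
Lemma~\ref{le:ratio} now yields the bound, and with it sufficiency. Necessity is proved in Appendix~\ref{app:B}.
\end{proof}

The next theorem quantifies the loss when the condition fails. Its proof is also given in Appendix~\ref{app:B}.

\begin{theorem}\label{th:loss}
Let $m\to\infty$ and $x>0$. For the class of summary-based estimators on $\calP$ the following assertions hold.
\begin{itemize}
\item[(i)] If $\sum_i n_i^{-1}\to\infty$, then $\limsup\Pi(x)\le2\Phi(x\sqrt{2/5})-1$.
\item[(ii)] If $\sum_i n_i^{-2}\to\infty$, then $\Pi(x)\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
The two parts have different causes. In (i), a small skewness imitates most of the effect that a shift of $\mu$ has on the summaries. In (ii), the mean is moved by rare outliers, a device going back to \citet{BS}. The summaries of a sample containing an outlier look like those of an ordinary sample with a larger variance.
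\end{remark}

\subsection{Equal sample sizes $n=n_1=\dots=n_k$}

We now show that the constant $2/5$ and the boundary $n^2$ are sharp. Consider odd functions $f$ with
\begin{equation}\label{eq:f}
E\,Z_0f(Z_0)=1,\qquad E\,Z_0^3f(Z_0)=0.
\end{equation}
The polynomial $f(z)=(5z-z^3)/2$ satisfies \eqref{eq:f} and has $Ef^2(Z_0)=5/2$. Odd smooth functions with compact support are dense among the odd functions in $L_2(\varphi)$, and the two linear constraints can be restored by a small correction. So we may fix such an $f$ satisfying \eqref{eq:f}, with $v_f=Ef^2(Z_0)$ as close to $5/2$ as we wish.

Let $\omega:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\ell=k^{1/4}$, $K=(n^2/k)^{1/8}$ and $\wh D^2=\sum_iS_i^{-2}$, and let $\tau$ be the smallest integer power of two with $\tau\ge\ell/\wh D$. Define
\[
T_i(\theta)=\frac{\sqrt n(\ol X_i-\theta)}{S_i},\qquad\omega_i=\omega\Big(\frac{\log(S_i/\tau)}{\log K}\Big),
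\]
\[
\Psi(\theta)=\sum_{i=1}^k\frac{(1-\omega_i)T_i(\theta)+\omega_if(T_i(\theta))}{S_i},
\]
and let $\wh\mu_f$ be the zero of $\Psi$ nearest to $\wh\mu_{GD}$ (the smaller one in case of a tie). Thus the few most precise samples enter linearly, and the others through $f$.

\begin{theorem}\label{th:attain}
If $n\to\infty$ and $n\le k=o(n^2)$, then for all $x>0$
\[
\liminf\ \inf_{P\in\calP}P\big(|\wh\mu_f-\mu|\le x\sqrt V\big)\ge2\Phi(x/\sqrt{v_f})-1.
\]
\end{theorem}

\begin{proof}
Take any sequence of laws in $\calP$ and put $D^2=\sum_i\sigma_i^{-2}=1/(nV)$. By Lemma~\ref{le:var}, $\wh D/D\to1$ in probability, and with probability tending to one $S_i\ge\sigma_i/2$ for all $i$. We work on this event. We may also assume that $\tau$ is one of the at most four powers of two in $[\ell/(2D),4\ell/D]$. We treat each of these as a constant and derive an expansion whose leading term is the same for all of them.

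Let $Z_i=\sqrt n(\ol X_i-\mu)/\sigma_i$ and $s_i=S_i^2/\sigma_i^2$. Choose a smooth $\chi$ with $\chi=0$ on $[0,1/8]$ and $\chi=1$ on $[1/4,\infty)$. Then $\Psi(\mu)=\sum_iy_i/\sigma_i$, where $y_i=g_i(Z_i,s_i)$,
\[
g_i(z,s)=\frac{\chi(s)}{\sqrt s}\Big[(1-\omega_i(s))\frac z{\sqrt s}+\omega_i(s)f\Big(\frac z{\sqrt s}\Big)\Big],\qquad\omega_i(s)=\omega\Big(\frac{\log(\sigma_i\sqrt s/\tau)}{\log K}\Big).
\]
Uniformly in $i$,
\begin{equation}\label{eq:lip}
|g_i(z,s)-g_i(z,1)|\le C(1+|z|)\min(1,|s-1|).
\end{equation}
Since $E(s_i-1)^2\le C/n$ and, by Lemma~\ref{le:exp}, $Ef(Z_i)=O(n^{-1/2})$, it follows that $Ey_i=O(n^{-1/2})$.

If $\sigma_i\ge3K\tau$, then $\omega_i(s)=1$ on the support of $\chi$. Let $\gamma_i$ be the skewness of $F_i$. Lemma~\ref{le:exp}, integration by parts and \eqref{eq:f} give the better bound
\begin{align*}
Ey_i&=\frac{\gamma_i}{\sqrt n}E\Big[\tfrac16f'''-\tfrac12(zf)''\Big](Z_0)+O(1/n)\\
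&=-\frac{\gamma_i}{3\sqrt n}E\,Z_0^3f(Z_0)+O(1/n)=O(1/n).
\end{align*}
At most $(3K\tau D)^2\le CK^2\ell^2=o(n)$ samples have $\sigma_i<3K\tau$. By the Cauchy--Schwarz inequality,
\[
\sum_i|Ey_i|/\sigma_i\le CD\big(K\ell/\sqrt n+\sqrt k/n\big)=o(D).
\]

Put $\omega_i^\circ=\omega(\log(\sigma_iD/\ell)/\log K)$ and $y_i^\circ=(1-\omega_i^\circ)Z_i+\omega_i^\circ f(Z_i)$. These do not depend on $\tau$. From \eqref{eq:lip}, $EZ_i^4\le C$ and $|\omega_i(1)-\omega_i^\circ|\le C/\log K\to0$ we get $\max_iE(y_i-y_i^\circ)^2\to0$. By independence,
\[
\Psi(\mu)/D=\Xi+o_P(1),\qquad\Xi=\sum_i\frac{y_i^\circ-Ey_i^\circ}{\sigma_iD}.
\]
Here $\Var y_i^\circ=1+(\omega_i^\circ)^2(v_f-1)+o(1)$, so $1-o(1)\le\Var\Xi\le v_f+o(1)$. Terms with $\sigma_iD\le\ell$ have $y_i^\circ=Z_i$, and we split them into the contributions of single observations. All other terms have coefficients below $1/\ell$. The fourth moments then add up to at most $C(n^{-1}+\ell^{-2})$, and $\Xi/\sqrt{\Var\Xi}$ is asymptotically standard normal.

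The same replacements in the derivative, now in $L_1$, give
\[
-\Psi'(\mu)/\sqrt n=\sum_i\sigma_i^{-2}\big[1-\omega_i^\circ+\omega_i^\circ f'(Z_i)\big]+o_P(D^2)=D^2(1+o_P(1)),
\]
because $Ef'(Z_i)\to EZ_0f(Z_0)=1$ and the random terms have $\sigma_i^{-2}\le D^2/\ell^2$. As $\omega_i\ne0$ implies $S_i\ge\tau$, we have $|\Psi'(\theta)-\Psi'(\mu)|\le C\delta\sqrt n\wh D^2$ on the interval $|\theta-\mu|\le\delta\tau/\sqrt n$, whose length is of order $\delta\ell\sqrt V$. By \eqref{eq:own}, $\wh\mu_{GD}-\mu=O_P(\sqrt{Vk/n})=o_P(\ell\sqrt V)$. Let $\delta\to0$ slowly enough. Then, with probability tending to one, $\Psi$ has exactly one zero in this interval, and it is the zero nearest to $\wh\mu_{GD}$. The mean value theorem gives $(\wh\mu_f-\mu)/\sqrt V=\Xi+o_P(1)$.
\end{proof}

\section{Jackknife weights for general common mean estimators}
\label{sec:raw}

We now allow estimators that use the individual observations. The relevant quantities are
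\[
q=1-1/\kappa,\qquad\Lambda=\sum_{i=1}^kq^{n_i}.
\]
The number $q$ is the largest mass that a distribution with kurtosis at most $\kappa$ can place at its mean.

To remove the skewness bias, we compute the weight of an observation from the other observations in its sample. This use of the jackknife is known from \citet{AIK} and \citet{KHS}. A second difficulty remains. Among exponentially many samples, some may be almost constant by chance, at a value far from $\mu$. We exclude them by locating $\mu$ at successively finer resolutions, in the spirit of the iterative truncation of \citet{LY}. The rounding used below is Le Cam's discretization device, see \citet[Section~5.7]{vdV}.

In this section, label the samples so that $m=n_1\le\dots\le n_k$. For $m\ge2$, a center $\theta\in\R$ and a resolution $h>0$, put $M_i=n_i\,i^{1/5}$ and
\[
D_{ij}=h^2+\frac1{n_i-1}\sum_{l\ne j}(X_{il}-\theta)^2,\qquad w_{ij}=\frac{\eins\{(X_{ij}-\theta)^2\le M_i^2D_{ij}\}}{D_{ij}},
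\]
\[
W(\theta,h)=\sum_{i,j}w_{ij},\qquad A(\theta,h)=\frac{\sum_{i,j}w_{ij}X_{ij}}{W(\theta,h)}.
\]
The estimator is computed as follows.
\begin{enumerate}
\item Let $h$ be the smallest integer power of two with $h\ge2S_1$, and $\theta$ a multiple of $h$ nearest to $\ol X_1$.
\item If $h^2W(\theta,h)\le\sqrt m$, stop and return $\wh\mu_J=A(\theta,h)$ and $\wh V_J=1/W(\theta,h)$.
\item Otherwise replace $\theta$ by a multiple of $h/2$ nearest to $A(\theta,h)$, replace $h$ by $h/2$, and go to Step~2.
\end{enumerate}

\begin{theorem}\label{th:raw}
For every design,
\[
c\min(1,m^{-1/2}+\Lambda)\le\inf_{\wh\mu}\sup_{P\in\calP}d_P(\wh\mu)\le\sup_{P\in\calP}d_P(\wh\mu_J,\wh V_J)\le C(m^{-1/2}+\Lambda).
\]
In particular, an estimator which is efficient on $\calP$ exists if and only if $\Lambda\to0$. Moreover, the class of all estimators satisfies $\Pi(x)\le1/\Lambda$ for all $x>0$.
\end{theorem}

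\begin{proof}
The upper bound is proved in Appendix~\ref{app:C}. The equivalence follows from the two bounds, since $\Lambda\to0$ implies $m\to\infty$. For the lower bounds, fix $\wh\mu$.

\emph{Samples that look precise by chance.} Fix $0<q'<q$ and let $\delta\downarrow0$. Let $G_l$ put mass $q'/2$ on each of $l\delta\pm\delta^2$ and mass $(1-q')/2$ on each of $l\delta\pm1$. Under $P_*$, sample $l$ is drawn from $G_l$. Let $A_l$ be the event that all its observations lie in $\{l\delta\pm\delta^2\}$.

Define $P_i$ by drawing sample $i$ uniformly from $\{i\delta\pm\delta^2\}$ and, for $l\ne i$, changing the masses of $G_l$ at $l\delta\pm1$ by $\pm(i-l)\delta/2$. All means then equal $i\delta$, and each kurtosis is $1$ or tends to $1/(1-q')<\kappa$. Hence $P_i\in\calP$ for small $\delta$, with $\sqrt V\le\delta^2$. The total variation distance between $P_i$ and $P_*(\cdot\mid A_i)$ tends to zero. As the events $B_i=\{|\wh\mu-i\delta|<\delta/2\}$ are disjoint,
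\[
\min_iP_*(B_i\mid A_i)\le\frac{\sum_iP_*(A_i\cap B_i)}{\sum_iP_*(A_i)}\le\frac{P_*(N\ge1)}{E_*N},\qquad N=\sum_i\eins_{A_i}.
\]
Letting $\delta\downarrow0$ and then $q'\uparrow q$ gives $\Pi(x)\le1/\Lambda$. Under $P_i$ we have $\mu^\circ-i\delta=O_P(\delta^2)$, so $d_{P_i}(\wh\mu)\ge1-P_i(B_i)-o(1)$. Further, $N-\eins\{N\ge1\}\ge\frac12\sum_i\eins_{A_i}\eins\{N\ge2\}$, and the $A_i$ are independent. The same limits therefore give
\begin{equation}\label{eq:low1}
\sup_{\calP}d_P(\wh\mu)\ge\tfrac12\big(1-e^{-(\Lambda-q^m)}\big)\ge\tfrac14\min(1,\Lambda-q^m).
\end{equation}

\emph{Uncertainty about one variance.} This part does not use the labeling. Let $1\le u\le n_1$. Sample 1 takes the values $\pm1$ with probability $a/2$ each, and $0$ otherwise. Sample 2 is uniform on $\pm\sqrt{n_2/u}$, and all others are uniform on $\pm K$, where $K\to\infty$. Consider $a_0=(1+1/\kappa)/2$ and $a_1=a_0+c_0/\sqrt{n_1}$ with a small constant $c_0$. The two joint laws lie in $\calP$ and have $V\le1/n_1$. Their Hellinger distance, and hence their total variation distance, is at most $Cc_0$.

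The oracle tends to $(n_1\ol X_1+au\ol X_2)/(n_1+au)$. So in the limit the two oracles differ by at least $u(a_1-a_0)|\ol X_1-\ol X_2|/(4n_1)$. The variable $\ol X_1-\ol X_2$ has variance at least $1/u$ and kurtosis at most $\kappa+3$. By the Paley--Zygmund inequality, $|\ol X_1-\ol X_2|\ge1/(2\sqrt u)$ with probability at least $9/(16(\kappa+3))$. For small $c_0$, the triangle inequality on the common part of the two laws shows that one of them has
\begin{equation}\label{eq:low2}
d_P(\wh\mu)\ge c\sqrt u/n_1.
\end{equation}
Take $u=n_1=m$ and combine this with \eqref{eq:low1}, using $q^m\le Cm^{-1/2}$.
\end{proof}

\section{Estimation under ordered variances}
\label{sec:order}

For normal samples with ordered variances, the GD estimator can be improved by modifying its weights when the sample variances violate the order, see \citet{Nair}, \citet{EP} and \citet{COS}. We use the order differently. It allows the weight of a sample to be estimated from the samples that follow it, so that weight and mean are independent. Weights taken from neighbors are familiar in heteroscedastic regression, see \citet{Rob}, and \citet{AOX} use isotonic variance estimates there. Here the sequence of variances is arbitrary apart from being monotone.

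Let $\sigma_1^2\le\dots\le\sigma_k^2$, with no condition on the sample sizes. Put $N_i=n_1+\dots+n_i$, $N_0=0$ and $\delta=n_1^{-1/3}$. Call sample $i$ \emph{large} if $n_i\ge\delta N_i$, and \emph{small} otherwise. A large sample gets the weight $w_i=S_i^{-2}$. For a small sample, let $r(i)$ be the least $r$ with $N_r\ge(1+\delta)N_i$, and let $1/w_i$ be the unbiased sample variance of the union of the samples $i+1,\dots,r(i)$. If there is no such $r$, put $w_i=0$. The estimators
\[
\wh\mu_O=\wh V_O\sum_in_iw_i\ol X_i,\qquad\wh V_O=\Big(\sum_in_iw_i\Big)^{-1}
\]
are summary-based, because the sample variance of a union of samples is a function of their means and variances.

\begin{theorem}\label{th:order}
For every design and every $P\in\calP_\le$ we have $d_P(\wh\mu_O,\wh V_O)\le Cn_1^{-1/6}$. An estimator which is efficient on $\calP_\le$ exists if and only if $n_1\to\infty$.
\end{theorem}

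\begin{remark}
The number of samples is unrestricted, and all samples except the first may consist of a single observation. We do not claim that the exponent $1/6$ is optimal.
\end{remark}

\begin{proof}
Necessity follows from \eqref{eq:low2} with $u=1$, for which both laws lie in $\calP_\le$.

For the bound we may assume $n_1\ge8$. Put $p_i=\sigma_i^{-2}$ and $w_i^*=\min(w_i,4p_i)$. Every nonzero $w_i$ is computed from at least $\delta N_i$ observations with variances at least $\sigma_i^2$. By Lemma~\ref{le:var}, $w_i=w_i^*$ for all $i$ outside an event of probability at most $\sum_{t\ge n_1}e^{-c\delta t}\le C\delta$. Since $\delta n_1=\delta^{-2}$, the lemma also gives
\begin{equation}\label{eq:wo}
\|w_i^*-p_i\|_{L_2}\le C\delta p_i+\beta_i.
\end{equation}
Here $\beta_i=0$ for large samples and $\beta_i=p_i-p_{r(i)}$ for small ones, with $p_{r(i)}=0$ if $r(i)$ does not exist.

Define the nonincreasing function $p(t)=p_i$ on $(N_{i-1},N_i]$, and $p(t)=0$ for $t>N_k$. Put $\rho=(1+\delta)/(1-\delta)$. For a small sample and $t\in(N_{i-1},N_i]$ we have $\rho t\ge(1+\delta)N_i$, so $p_{r(i)}=p((1+\delta)N_i)\ge p(\rho t)$. Therefore
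\begin{equation}\label{eq:shift}
\sum_in_i\beta_i\le\int_0^\infty\big(p(t)-p(\rho t)\big)\,dt=\frac{1-1/\rho}V\le\frac{2\delta}V.
\end{equation}
With \eqref{eq:wo} this yields $\|V\sum_in_iw_i^*-1\|_{L_2}\le C\delta$.

It remains to bound the sum of the terms $n_i(w_i^*-p_i)(\ol X_i-\mu)$. For small samples $i<i'$, the mean $\ol X_i$ is independent of $(w_i^*,w_{i'}^*,\ol X_{i'})$, so these terms are orthogonal. By \eqref{eq:wo}, \eqref{eq:shift} and $\beta_i\le p_i$, their sum has second moment at most $\sum_in_i(C\delta^2p_i+2\beta_i)\le C\delta/V$.

From one large sample to the next, $N_i$ grows at least by the factor $1/(1-\delta)$. Hence $\sum_{i\text{ large}}1/n_i\le1/(\delta^2n_1)=\delta$, and by \eqref{eq:own} the large samples contribute at most $C\sqrt{\delta/V}$ in $L_1$. Lemma~\ref{le:ratio} gives the bound $C\sqrt\delta$.
\end{proof}

\section{Minimax efficiencies and confidence intervals}
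\label{sec:comp}

For equal sample sizes the results combine as follows, where $a\ll b$ means $a/b\to0$.

\begin{corollary}
Let $n_1=\dots=n_k=n\to\infty$. The minimax efficiencies are
\begin{center}
\begin{tabular}{lcccc}\hline
&$k\ll n$&$n\ll k\ll n^2$&$n^2\ll k\ll q^{-n}$&$q^{-n}\ll k$\\ \hline
summary-based, on $\calP$&$1$&$2/5$&$0$&$0$\\
all estimators, on $\calP$&$1$&$1$&$1$&$0$\\
summary-based, on $\calP_\le$&$1$&$1$&$1$&$1$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
In view of \eqref{eq:clt} and the preceding theorems, we only need $\limsup\Pi(x)\le2\Phi(x)-1$ for all estimators on $\calP_\le$. Fix $x'>x$ and $J$. Under $P_j$, $0\le j\le J$, let all observations be i.i.d.\ on $\{-1,1\}$ with mean $2jx'/\sqrt{kn}$. These laws eventually lie in $\calP_\le$ and have $V\le1/(kn)$. By the normal approximation to the binomial law, the total variation distance of consecutive ones tends to $2\Phi(x')-1$. Apply Lemma~\ref{le:test}, and let $J\to\infty$ and $x'\downarrow x$.
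\end{proof}

By \eqref{eq:clt}, each of the pairs $(\wh\mu_{GD},\wh V_{GD})$, $(\wh\mu_J,\wh V_J)$ and $(\wh\mu_O,\wh V_O)$ gives a confidence interval $\wh\mu\pm\Phi^{-1}(1-\alpha/2)\wh V^{1/2}$ with uniform asymptotic level $1-\alpha$ and the oracle's length, under the condition of the corresponding theorem. In contrast, once $k\gg n$, an interval with the length of the oracle's $95\%$ interval and any summary-based center has asymptotic worst-case coverage on $\calP$ of at most $2\Phi(1.96\sqrt{2/5})-1\approx0.785$.

\appendix

\section{Miscellaneous results}

If $H_1,\dots,H_r$ are independent and nonnegative, with mean $1$ and $EH_j^2\le K$, then $Ee^{-sH_j}\le e^{-s+s^2K/2}$ for $s\ge0$. Markov's inequality with $s=1/(2K)$ gives the standard bound
\begin{equation}\label{eq:tail}
P(H_1+\dots+H_r<r/2)\le e^{-r/(8K)}.
\end{equation}

\begin{lemma}\label{le:var}
Let $Y_1,\dots,Y_L$, $L\ge2$, be independent with a common mean, variances in $[a,b]\subset(0,\infty)$ and kurtosis at most $\kappa$. Their unbiased sample variance $S^2$ satisfies
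\[
P(S^2<a/4)\le e^{-cL},\qquad\big\|\min(S^{-2},4/a)-1/a\big\|_{L_2}\le\frac C{a\sqrt L}+\frac1a-\frac1b.
\]
\end{lemma}

\begin{proof}
The variables $H_{tu}=(Y_t-Y_u)^2/(\Var Y_t+\Var Y_u)$, $t<u$, have mean $1$ and second moment at most $\kappa+3$. Since $(L-1)S^2\ge a\sum_{j\le L/2}H_{2j-1,2j}$, the first claim follows from \eqref{eq:tail}. The average $H$ of all $H_{tu}$ satisfies $aH\le S^2\le bH$ and $\Var H\le C/L$. Distinguishing $H\ge1/2$ and $H<1/2$, we obtain $|\min(S^{-2},4/a)-1/a|\le6|H-1|/a+1/a-1/b$.
\end{proof}

\begin{lemma}\label{le:ratio}
Put $U^\circ=(\mu^\circ-\mu)/V$. If $\wh\mu=\mu+U/W$ and $\wh V=1/W$ on $\Omega\cap\{W>0\}$, then
\[
d_P(\wh\mu,\wh V)\le P(\Omega^c)+2\sqrt V\,E\big(\eins_\Omega|U-U^\circ|\big)+4\|\eins_\Omega(VW-1)\|_{L_2}.
\]
\end{lemma}

\begin{proof}
On $\Omega$, the minimum in the definition of $d_P$ is at most
\[
2\sqrt V|U-U^\circ|+2|VW-1|(1+\sqrt V|U^\circ|).
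\]
This is trivial if $|VW-1|>1/2$. Otherwise it follows from $\wh\mu-\mu^\circ=\{U-U^\circ+U^\circ(1-VW)\}/W$. Now use $V E(U^\circ)^2=1$.
\end{proof}

\begin{lemma}\label{le:test}
For probability measures $Q_0,\dots,Q_J$ and disjoint events $B_0,\dots,B_J$,
\[
\min_jQ_j(B_j)\le\frac1{J+1}+\max_{j\ge1}\|Q_j-Q_{j-1}\|,\qquad\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|.
\]
\end{lemma}

\begin{proof}
The densities satisfy $\sum_j\eins_{B_j}q_j\le\max_jq_j\le q_0+\sum_{j\ge1}(q_j-q_{j-1})_+$. Integrate.
\end{proof}

\begin{lemma}\label{le:exp}
Let $(\xi_j,\varepsilon_j)$, $j\le n$, be i.i.d.\ pairs whose coordinates have mean $0$, variance $1$ and fourth moments at most $\kappa$. Put $Z=n^{-1/2}\sum_j\xi_j$, and let $S^2$ be the unbiased sample variance of the $\varepsilon_j$. If $g(z,s)$ has bounded partial derivatives up to order six, then
\[
Eg(Z,S^2)=Eg(Z_0,1)+\frac1{\sqrt n}\Big[\frac{E\xi_1^3}6\,Eg_{zzz}(Z_0,1)+E(\xi_1\varepsilon_1^2)\,Eg_{zs}(Z_0,1)\Big]+O(1/n).
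\]
The implied constant depends only on $\kappa$ and the bounds on the derivatives.
\end{lemma}

\begin{proof}
With $\Delta=n^{-1}\sum_j(\varepsilon_j^2-1)$ we have $S^2-1=\Delta+(1+\Delta-n\ol\varepsilon^2)/(n-1)$ and $E(S^2-1)^2\le C/n$. Taylor expansion in $s$ and symmetry give
\[
Eg(Z,S^2)=Eg(Z,1)+E(\varepsilon_1^2-1)g_s(Z,1)+O(1/n).
\]
Expanding around $Z'=Z-\xi_1/\sqrt n$, the second term is $n^{-1/2}E(\xi_1\varepsilon_1^2)Eg_{zs}(Z',1)+O(1/n)$. In the first term, replace the $\xi_j$ one by one by standard normal variables, as in Lindeberg's method. The $j$th replacement contributes $\frac16n^{-3/2}E\xi_1^3\,Eg_{zzz}(Z_{(j)},1)+O(n^{-2})$, where $Z_{(j)}$ is the mixed sum without its $j$th term. The same method, with one term less in the expansion, shows that replacing $Z'$ and $Z_{(j)}$ by $Z_0$ changes the expectations of $g_{zs}$ and $g_{zzz}$ by $O(n^{-1/2})$.
\end{proof}

\section{Proof of Theorem~\ref{th:loss} and of necessity in Theorem~\ref{th:gd}}
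\label{app:B}

We draw the $F_i$ at random, with a common mean indexed by a parameter $t$, and write $Q_t$ for the resulting law of the summaries. Only finitely many values of $t$ are used at a time, and only the samples in a chosen set $I$ matter.

The noise is $\varepsilon=a\xi+bG$, where $a,b>0$, $a^2+b^2=1$, $\xi$ is a standardized two-point variable and $G$ is an independent standard normal variable. We take $b$ small and $\xi$ close enough to symmetric that $E\xi^4<\kappa$ and $E\varepsilon^4<\kappa$. Samples outside $I$ have the law of $\mu+K\varepsilon$. We let $K$ grow so fast that they contribute $o(1)$ to $1/V$ and to all total variation distances, and ignore them from now on.

For $n$ copies of $\varepsilon$, let $S^2$ be the sample variance and $Z=n^{-1/2}\sum_j\xi_j$. Then
\begin{equation}\label{eq:ind}
\sqrt n\,\ol\varepsilon=aZ+bG_0,
\end{equation}
where $G_0$ is standard normal and independent of the $\xi_j$ and the residuals $\varepsilon_j-\ol\varepsilon$. As $\varepsilon$ has all moments, $\sqrt n(S^2-1)$ is bounded in every $L_p$.

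\subsection*{Part (i)}

\emph{Step 1: The mixture.} Choose $\xi$ with $\gamma=E\varepsilon^3=a^3E\xi^3\ne0$, and note that $E(\xi\varepsilon^2)=a^2E\xi^3$. Let $\rho$ be smooth, positive on a bounded open interval and zero elsewhere, and normalized so that $\pi(l)=e^{2l}\rho^2(l)$ is a probability density. Put
\[
\pi_\eta(l)=\tfrac12\pi(l)\Big(1+\frac{3\eta t}{5\gamma}e^{-l}\Big),\qquad\eta=\pm1,\quad0\le t\le t_0,
\]
where $t_0>0$ is so small that the bracket lies in $[1/2,3/2]$ on the support of $\pi$. For each sample in $I$, of size $n$ say, draw $(\zeta,\eta)$ with density $\pi_\eta(\zeta)$ and let $X_j=t+ne^\zeta\eta\varepsilon_j$. Then (K) holds with $\mu=t$.

The summaries $(\ol X,S_X^2)$ are equivalent to $T=\sqrt n\,\ol X/S_X$ and $L=\log(S_X/n)$. With $\lambda=\log S$ and $u=t/\sqrt n$ we have $L=\zeta+\lambda$ and $T=ue^{-L}+\eta(aZ+bG_0)e^{-\lambda}$. By \eqref{eq:ind}, $(T,L)$ has the density $p_n=Ef(\cdot\mid Z,\lambda,u)$, where
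\[
f(x,l\mid z,\lambda,u)=\sum_{\eta=\pm1}\pi_\eta(l-\lambda)\,\frac{e^\lambda}b\,\varphi\Big(\frac{e^\lambda(x-ue^{-l})-\eta az}b\Big).
\]
We compare it with $p_0=Ef(\cdot\mid Z_0,0,0)=\varphi(x)\pi(l)$, which does not depend on $t$.

\emph{Step 2: Pointwise expansion.} Fix $(x,l)$ and apply Lemma~\ref{le:exp} to $g(z,s)=f(x,l\mid z,\frac12\log s,u)$. Its derivatives are bounded, because it vanishes unless $s$ lies in a compact subset of $(0,\infty)$. Convolution of normal densities gives
\[
E\,\partial_z^jf(x,l\mid Z_0,\lambda,u)=\sum_\eta\pi_\eta(l-\lambda)e^\lambda(-\eta a)^j\varphi^{(j)}\big(e^\lambda(x-ue^{-l})\big).
\]
With $H_3(x)=x^3-3x$ we obtain
\[
\sqrt n(p_n-p_0)\to\varphi(x)\Big\{t\pi e^{-l}x+\gamma\sum_\eta\eta\Big[\pi_\eta\frac{H_3}6+\pi_\eta\frac{2x-x^3}2-\pi_\eta'\frac x2\Big]\Big\}.
\]
Now $\gamma\sum_\eta\eta\pi_\eta=\frac35te^l\rho^2$ and $H_3/6+(2x-x^3)/2=-H_3/3-x/2$. Hence the limit equals $t\,r\sqrt{p_0}$, where
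\[
r(x,l)=\tfrac15\sqrt{\varphi(x)}\,\big\{(2\rho(l)-3\rho'(l))x-\rho(l)H_3(x)\big\}.
\]
For $l$ outside the closed support of $\pi$, $p_n$ is at most a constant times the probability that $|\lambda|$ exceeds a positive constant, which is $O(n^{-2})$. Thus, almost everywhere,
\begin{equation}\label{eq:dqm}
\sqrt n(\sqrt{p_n}-\sqrt{p_0})\to tr/2.
\end{equation}
Since $EH_3^2(Z_0)=6$ and $EZ_0H_3(Z_0)=0$,
\[
\iint r^2=e_\rho\int\rho^2,\qquad e_\rho=\frac25+\frac9{25}\,\frac{\int\rho'^2}{\int\rho^2}.
\]
By dilating and renormalizing $\rho$, we can make $e_\rho$ arbitrarily close to $2/5$.

\emph{Step 3: Convergence in $L_2$.} By \citet{Bob}, the Wasserstein distance of order $p$ between $N(0,1)$ and a normalized sum of $n$ i.i.d.\ standardized variables with a finite moment of order $p+2$ is $O(n^{-1/2})$. So $Z$ and $Z_0$ can be coupled such that
\[
R=1+|Z_0|+\sqrt n|Z-Z_0|+\sqrt n(1+|Z_0|)\min(1,|\lambda|)
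\]
is bounded in $L_4$. Put $Y=n\{\sqrt{f(\cdot\mid Z,\lambda,u)}-\sqrt{f(\cdot\mid Z_0,0,0)}\}^2$. By the triangle inequality in $L_2$, $n(\sqrt{p_n}-\sqrt{p_0})^2\le EY$, and $Y$ is at most the sum of the corresponding expressions for $\eta=1$ and $\eta=-1$.

The square root of each summand of $f$ is the product of a shift of the smooth, compactly supported function $\sqrt{\pi_\eta}$ and the square root of a normal density in $x$, with mean $ue^{-l}+\eta aze^{-\lambda}$ and standard deviation $be^{-\lambda}$. If $|\lambda|\le1$, the shifts, means and standard deviations at the two arguments differ by at most $CR/\sqrt n$, so $\iint Y\le CR^2$. If $|\lambda|>1$, then $\iint Y\le2n\le2R^2$.

For fixed $M$ and $n>M^2$, the mean value theorem gives $Y\le C_Me^{-x^2/C}\eins\{|l|\le C\}$ on $\{R\le M\}$. Also $\iint E(Y\eins\{R>M\})\le C/M^2$. Hence the functions $n(\sqrt{p_n}-\sqrt{p_0})^2$ are uniformly integrable and tight. By Vitali's theorem, \eqref{eq:dqm} holds in $L_2(\R^2)$.

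\emph{Step 4: The limit experiment.} Suppose that $m\to\infty$ and $\liminf\sum_i1/n_i\ge\alpha>0$. Choose $I$ with $\sum_{i\in I}1/n_i\to\alpha$. We use Le Cam's expansion, cf.\ \citet[Theorem~7.2]{vdV}. Under the product of the densities $p_0$, the independent variables $Y_i=\sqrt{p_{n_i}/p_0}\,(T_i,L_i)-1$ satisfy
\[
Y_i=\frac t{2\sqrt{n_i}}\,\frac r{\sqrt{p_0}}(T_i,L_i)+o_{L_2}(n_i^{-1/2}),\qquad EY_i=-\frac12\iint(\sqrt{p_{n_i}}-\sqrt{p_0})^2,
\]
and $\iint r\sqrt{p_0}=0$. Put $v=1/(\alpha\int\rho^2)$. Then $\max_i|Y_i|=o_P(1)$, and both $\sum_iY_i^2$ and $-2\sum_iEY_i$ tend to $t^2e_\rho/(4v)$. So the log-likelihood ratio is
\[
2\sum_iY_i-\sum_iY_i^2+o_P(1)=t\,\Xi-\frac{t^2e_\rho}{2v}+o_P(1),
\]
where $\Xi$ does not depend on $t$ and converges to $N(0,e_\rho/v)$. The limiting likelihood ratios have mean one. Hence the likelihood ratios are uniformly integrable, the singular parts vanish in the limit, and
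\begin{equation}\label{eq:tv}
\|Q_t-Q_{t'}\|\to2\Phi\Big(\tfrac12|t-t'|\sqrt{e_\rho/v}\Big)-1.
\end{equation}
On the other hand, $1/V=\sum_{i\in I}e^{-2\zeta_i}/n_i+o(1)\to1/v$ in probability, for each $t$.

\emph{Step 5: Conclusion.} If $\sum_i1/n_i\to\infty$, then $\alpha$ is arbitrary. Fix $x'>x$ and $J$, and take $\alpha$ so large that $t_j=2jx'\sqrt v$ lies in the permitted range for $0\le j\le J$. The events $B_j=\{|\wh\mu-t_j|<x'\sqrt v\}$ are disjoint, and $\inf_PP(|\wh\mu-\mu|\le x\sqrt V)\le Q_{t_j}(B_j)+o(1)$ for each $j$. By Lemma~\ref{le:test} and \eqref{eq:tv},
\[
\limsup\Pi(x)\le\frac1{J+1}+2\Phi(x'\sqrt{e_\rho})-1.
\]
Let $J\to\infty$, $x'\downarrow x$ and $e_\rho\downarrow2/5$. This proves (i).

\subsection*{Necessity in Theorem~\ref{th:gd}}

Let $\wh\mu$ be summary-based and efficient. Then $m\to\infty$ by Theorem~\ref{th:raw}. Suppose that $\sum_i1/n_i\ge\alpha>0$ along a subsequence, and use the above construction with $e_\rho<1$. By \eqref{eq:clt}, $(\wh\mu-t)/\sqrt v$ is asymptotically standard normal under each $Q_t$. For $t>0$, the event $\{\wh\mu>t/2\}$ then gives $\liminf\|Q_t-Q_0\|\ge2\Phi(t/(2\sqrt v))-1$, contradicting \eqref{eq:tv}.

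\subsection*{Part (ii)}

\emph{Step 1: The mixture.} Now let $\xi$ be symmetric, and fix $y$ with $y^2\ge512/b^2$, $y>0$. In this part the constants $c,C$ do not depend on $y$. A sample in $I$, of size $n$, is of one of two types, with probability $1/2$ each.
\begin{itemize}
\item[(A)] $X_j=n^{3/2}e^\zeta(\varepsilon_j+y\sqrt n\,\beta_j)$, where $\zeta$ is uniform on $[0,1]$ and, given $\zeta$, the $\beta_j$ are independent Bernoulli variables with mean $te^{-\zeta}/n^2$.
\item[(B)] $X_j=ty+n^{3/2}ye^\zeta\varepsilon_j$, where $\zeta$ is uniform on $[-2,3]$.
\end{itemize}
Given the type and $\zeta$, the mean is $\mu=ty$. The variable $\varepsilon_j+y\sqrt n\beta_j$ has variance in $[1,1+y^2t]$ and fourth central moment at most $E\varepsilon^4+6y^2t+y^4t$. So there is $t_*(y)>0$ such that, for $0\le t\le t_*(y)$, (K) holds and this variance is at most $2$.

\emph{Step 2: The Hellinger distance for one sample.} Use the coordinates $T=\sqrt n\,\ol X/S_X$ and $L=\log(S_X/(yn^{3/2}))$. Let $f_t$ and $g_t$ be their densities for the types (A) and (B). Split $f_t=f^0+f^1+f^2$, where $f^0$ corresponds to $\sum_j\beta_j=0$, and $f^1$ to $\sum_j\beta_j=1$ and $S\le2$. Write $H^2(f,g)=\iint(\sqrt f-\sqrt g)^2$. For fixed $t>0$ and large $n$,
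\begin{equation}\label{eq:parts}
H^2(f^0,f_0)\le\frac{t^2}{n^2},\qquad\iint f^2\le\frac{2t^2}{n^2},\qquad H^2(g_t,g_0)\le\frac{Ct^2}{n^2}.
\end{equation}
The first bound follows from $(1-t/n)f_0\le f^0\le f_0$, and the second from $P(S>2)=O(n^{-2})$. For the third, condition on $\zeta$ and the $\xi_j$. The sample then consists of $n$ normal variables with variance at least $cn^3y^2$, shifted by $ty$.

We claim that
\begin{equation}\label{eq:hide}
f^1\le C(yt/n)\,g_0.
\end{equation}
On the event defining $f^1$, the sample standard deviation $S'$ of the $\varepsilon_j+y\sqrt n\beta_j$ satisfies $|S'-y|\le S\le2$, so $S'\in[y/2,2y]$. It does not involve $G_0$, and $T=(aZ+bG_0+y)/S'$, $L=\zeta+\log(S'/y)$. Thus $f^1$ vanishes unless $-\log2\le l\le1+\log2$, and
\[
f^1(x,l)\le\frac tn\,\frac{2y}b\,E\Big[\varphi\Big(\frac{S'x-y-aZ}b\Big)\eins\{S\le2\}\Big].
\]
For $|x|>4$ we have $|S'x-y|\ge y|x|/4$. Distinguishing whether $|Z|>y|x|/8$ and using Hoeffding's inequality, the expectation is at most $3e^{-y^2x^2/128}\le3e^{-4x^2/b^2}$. So $f^1\le C(yt/n)e^{-4x^2/b^2}$ for all $x$.

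For type (B) and $t=0$, we have $T=(aZ+bG_0)/S$ and $L=\zeta+\log S$. The event $\{1/2\le S\le2,\ |Z|\le2\}$ has probability at least $1/2$ for large $n$. Restricting to it gives $g_0(x,l)\ge c\,\varphi((2|x|+2)/b)\ge ce^{-4x^2/b^2}$ for the above values of $l$. This proves \eqref{eq:hide}.

Since $\iint f^1\le t/n$, we get $H^2(f_0+g_0+f^1,f_0+g_0)\le\iint(f^1)^2/g_0\le Cyt^2/n^2$. As $H^2$ is subadditive over sums of densities, \eqref{eq:parts} gives $H^2(f_t+g_t,f_0+g_0+f^1)\le Ct^2/n^2$. Hence $H^2(f_t+g_t,f_0+g_0)\le Cyt^2/n^2$.

\emph{Step 3: Conclusion.} Fix $J$. Choose $I$ with $\sum_{i\in I}n_i^{-2}\to\alpha$, where $\alpha$ is so large that $t_j=j\alpha^{-1/2}y^{-3/4}\le t_*(y)$ for $0\le j\le J$. Adding the squared Hellinger distances over $I$ gives $\limsup\|Q_{t_j}-Q_0\|\le CJy^{-1/4}$.

Each sample of type (A) contributes at least $cn_i^{-2}$ to $1/V$, so $V\le C/\alpha$ with probability tending to one. The means $t_jy$ are $y^{1/4}/\sqrt\alpha$ apart. For large $y$, the events $\{|\wh\mu-t_jy|\le x\sqrt{C/\alpha}\}$ are therefore disjoint. Lemma~\ref{le:test} yields $\limsup\Pi(x)\le1/(J+1)+CJy^{-1/4}$. Let $y\to\infty$ and then $J\to\infty$. \qed

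\section{Proof of the upper bound in Theorem~\ref{th:raw}}
\label{app:C}

We may assume that $\Lambda\le1$ and that $m\ge64$ exceeds a constant depending on $\kappa$. The labeling gives
\begin{equation}\label{eq:rank}
i\,q^{n_i}\le\Lambda\le1.
\end{equation}
By the Paley--Zygmund inequality, $P((X_{ij}-\mu)^2\le\sigma_i^2/n_i)\le1-(1-1/n_i)^2/\kappa\le q+2/(\kappa n_i)$. Hence, for each $j$,
\begin{equation}\label{eq:pz}
P\Big(\max_{l\ne j}(X_{il}-\mu)^2\le\sigma_i^2/n_i\Big)\le Cq^{n_i}.
\end{equation}
We first study one sample at a fixed center and resolution.

\begin{lemma}\label{le:one}
Let $|\theta-\mu|\le h$. Put $b_i=\sigma_i^2+(\theta-\mu)^2+h^2$, $G_i=\{h^2+\max_j(X_{ij}-\mu)^2>\sigma_i^2/n_i\}$ and
\[
R_i=\sum_j(\eins_{G_i}w_{ij}-1/b_i)(X_{ij}-\mu),\qquad R_i'=\sum_j(\eins_{G_i}w_{ij}-1/b_i).
\]
Then $|ER_i|\le Ci^{-11/20}\sigma_i/b_i$, $ER_i^2\le C\sigma_i^2/b_i^2$ and $E(R_i')^2\le Cn_i\sigma_i^2/b_i^3$.
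\end{lemma}

\begin{proof}
Take $\mu=0$ and $\sigma_i=1$, and omit the subscript $i$. Note that $1\le b\le1+2h^2$. Since $(x-\theta)^2+h^2\ge x^2/2$,
\[
D_j\ge\max\Big\{h^2,\ \frac1{2(n-1)}\sum_{l\ne j}X_l^2\Big\}.
\]
The events $B_j=\{D_j<b/6\}$ and $E_j=\{h^2+\max_{l\ne j}X_l^2>1/n\}\subset G$ do not involve $X_j$. If $h^2\ge1/4$, then $B_j$ and $E_j^c$ are empty. Otherwise $b\le3/2$. So \eqref{eq:tail} and \eqref{eq:pz} give, in both cases,
\begin{equation}\label{eq:rare}
P(B_j)\le Ce^{-cn}/b,\qquad P(E_j^c)\le Cq^n/b.
\end{equation}
We use three pointwise facts.
\begin{itemize}
\item[(a)] On $E_j$ we have $1/D_j\le3n^2/b$. This is clear outside $B_j$. On $B_j$, use $1/n<2nD_j$ and $b\le3/2$.
\item[(b)] On $G\setminus E_j$ we have $w_j\le3nM^2/b$. Indeed, $w_j\ne0$ implies $|X_j|\le(M+1)\sqrt{D_j}$, so that $1/n<h^2+X_j^2\le2M^2D_j$.
\item[(c)] If $w_j=0$, then $|X_j|>(M-1)\sqrt{D_j}\ge M\sqrt{D_j}/2$.
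\end{itemize}

\emph{The mean.} By independence, $E(\eins_{E_j}X_j/D_j)=0$. By (c), (a) and \eqref{eq:rare},
\[
|E(\eins_{E_j}w_jX_j)|\le8\kappa M^{-3}E\big(\eins_{E_j}D_j^{-5/2}\big)\le CM^{-3}b^{-5/2}(1+n^5e^{-cn})\le CM^{-3}/b.
\]
By (b), $E(\eins_{G\setminus E_j}w_j|X_j|)\le CnM^2q^n/b$. Summing over $j$ and inserting $M=ni^{1/5}$ gives
\[
|ER|\le C(i^{-3/5}+n^4i^{2/5}q^n)/b.
\]
By \eqref{eq:rank}, $i^{2/5}q^n\le i^{-11/20}q^{n/20}$, and the first claim follows.

\emph{The second moments.} Let $g(x)=1/\max(x,b/6)$, which has Lipschitz constant $36/b^2$. Write $\eins_Gw_j-1/b=v_j+e_j$ with $v_j=g(D_j)-1/b$. By (a)--(c),
\[
b|e_j|\le6\cdot\eins\{X_j^2>M^2b/24\}+3n^2\eins_{B_j}+3nM^2\eins_{E_j^c}.
\]
Markov's inequality, \eqref{eq:rare} and $i^{4/5}q^n\le q^{n/5}$ yield
\[
E\,e_j^2(1+X_j^2)\le Cb^{-3}\big(M^{-2}+n^4e^{-cn}+n^2M^4q^n\big)\le Cn^{-2}b^{-3}.
\]
Hence $\sum_je_j$ and $\sum_je_jX_j$ have second moments at most $Cb^{-3}$.

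Next, $D_j-b=(n-1)^{-1}\sum_{l\ne j}Y_l$, where $Y_l=X_l^2-1-2\theta X_l$ is centered and $EY_l^2\le Cb$. So $Ev_j^2\le C/(nb^3)$, which gives the third claim. Put $v_{12}=g(b+(n-1)^{-1}\sum_{l\ge3}Y_l)-1/b$. Since $v_j$ does not involve $X_j$, and $v_{12}$ involves neither $X_1$ nor $X_2$,
\[
|E\,X_1X_2v_1v_2|=|E\,X_1X_2(v_1-v_{12})(v_2-v_{12})|\le\frac{C(E|X_1Y_1|)^2}{n^2b^4}\le\frac C{n^2b^3}.
\]
Therefore $E(\sum_jv_jX_j)^2\le Cb^{-3}\le Cb^{-2}$, and the second claim follows.
\end{proof}

\emph{Step 1: One resolution.} By \eqref{eq:pz}, the event $\mathcal G=\bigcap_i\{\max_j(X_{ij}-\mu)^2>\sigma_i^2/n_i\}$ has probability at least $1-C\Lambda$. It is contained in every $G_i$, whatever $h$ is. Put
\[
\nu(h)=\sum_i\frac{n_ih^2}{\sigma_i^2+h^2},\qquad\Gamma(h)=\sum_i\frac{n_i\sigma_i^2}{(\sigma_i^2+h^2)^2}.
\]
Fix $(\theta,h)$ with $|\theta-\mu|\le h$, and let $U=\sum_{i,j}w_{ij}(X_{ij}-\mu)$, so that $A-\mu=U/W$. On $\mathcal G$ we have $U=L+R$ and $W=B+R'$, where
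\[
L=\sum_i\frac{n_i(\ol X_i-\mu)}{b_i},\qquad B=\sum_i\frac{n_i}{b_i},\qquad R=\sum_iR_i,\qquad R'=\sum_iR_i'.
\]
Clearly $\nu/2\le h^2B\le\nu$ and $EL^2\le\Gamma$. Lemma~\ref{le:one}, the independence of the samples and $\sum_ii^{-11/10}<\infty$ give
\begin{equation}\label{eq:agg}
ER^2\le C\sum_i\sigma_i^2/b_i^2\le C\Gamma/m,\qquad\|R'\|_{L_2}\le CB/\sqrt m,\qquad\Var R'\le C\Gamma/h^2.
\end{equation}
Call $(\theta,h)$ \emph{regular} if $|U|\le\nu/(16h)$ and $|W-B|\le B/2$. A regular pair satisfies
\begin{equation}\label{eq:reg}
\nu(h)/4\le h^2W\le3\nu(h)/2,\qquad|A-\mu|\le h/4.
\end{equation}
Since $|ER'|\le B/4$ for large $m$, Chebyshev's inequality shows that $\mathcal G$ holds and $(\theta,h)$ fails to be regular with probability at most $Ch^2\Gamma(h)/\nu(h)^2$.

\emph{Step 2: All resolutions.} Termwise comparison gives $h^2\Gamma(h)\le\frac43(\nu(2h)-\nu(h))$ and $\nu(2h)\le4\nu(h)$. Hence
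\begin{equation}\label{eq:tele}
\frac{h^2\Gamma(h)}{\nu(h)^2}\le\frac{16}3\Big(\frac1{\nu(h)}-\frac1{\nu(2h)}\Big).
\end{equation}
Let $h_*$ be the largest integer power of two with $\nu(h_*)\le\sqrt m/2$. Then $\nu(h_*)>\sqrt m/8$. Let $\mathcal T$ be the set of pairs $(\theta,h)$ in which $h\ge h_*$ is a power of two, $\theta$ is a multiple of $h$ and $|\theta-\mu|\le h$. It contains at most three pairs for each $h$.

Let $\Omega$ be the event that $\mathcal G$ holds, all pairs in $\mathcal T$ are regular, $S_1\ge\sigma_1/2$ and $|\ol X_1-\mu|\le\sigma_1/2$. The bounds \eqref{eq:tele} telescope, so $P(\Omega^c)\le C(\Lambda+m^{-1/2})$, however widely the variances are spread.

On $\Omega$, the initial pair has $h\ge\sigma_1$, hence $\nu(h)\ge m/2$ and $|\theta-\mu|\le h$. So it lies in $\mathcal T$. If the procedure continues from $(\theta,h)\in\mathcal T$, then \eqref{eq:reg} gives $\nu(h)>2\sqrt m/3$, so $h>h_*$. It also shows that the new center is within $h/4+h/4$ of $\mu$. Thus the next pair lies in $\mathcal T$ as well. Consequently the procedure stops, at a pair in $\mathcal T$ with $\nu(h)\le4\sqrt m$.

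\emph{Step 3: The final resolution.} For such a pair, $h^2/(\sigma_i^2+h^2)\le4/\sqrt m\le1/2$ for all $i$. It follows that $h^2/\sigma_i^2\le8/\sqrt m$ and $h^2/(2V)\le\nu(h)\le h^2/V$. Hence $\sqrt m/8<h^2/V\le8\sqrt m$, which leaves at most nine nonrandom pairs.

For each of them, $0\le\sigma_i^{-2}-b_i^{-1}\le16m^{-1/2}\sigma_i^{-2}$. Therefore $\sqrt V\|L-U^\circ\|_{L_2}$ and $|VB-1|$ are at most $16m^{-1/2}$. Combine this with \eqref{eq:agg} and $\Gamma,B\le1/V$, and sum over the nine pairs. The final values of $U$ and $W$ then satisfy
\[
\sqrt V\|\eins_\Omega(U-U^\circ)\|_{L_2}+\|\eins_\Omega(VW-1)\|_{L_2}\le Cm^{-1/2}.
\]
Lemma~\ref{le:ratio} completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem[Altonji and Segal(1996)]{AS} Altonji, J.~G. and L.~M. Segal (1996). Small-sample bias in GMM estimation of covariance structures. \emph{J. Bus. Econom. Statist.} 14, 353--366.
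\bibitem[Angrist et~al.(1999)]{AIK} Angrist, J.~D., G.~W. Imbens and A.~B. Krueger (1999). Jackknife instrumental variables estimation. \emph{J. Appl. Econometrics} 14, 57--67.
\bibitem[Arai et~al.(2024)]{AOX} Arai, Y., T. Otsu and M. Xu (2024). GLS under monotone heteroskedasticity. \emph{J. Econometrics} 246.
\bibitem[Bahadur and Savage(1956)]{BS} Bahadur, R.~R. and L.~J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem[Bobkov(2018)]{Bob} Bobkov, S.~G. (2018). Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields} 170, 229--262.
\bibitem[Carroll and Cline(1988)]{CC} Carroll, R.~J. and D.~B.~H. Cline (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. \emph{Biometrika} 75, 35--43.
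\bibitem[Chang et~al.(2012)]{COS} Chang, Y.-T., Y. Oono and N. Shinozaki (2012). Improved estimators for the common mean and ordered means of two normal distributions with ordered variances. \emph{J. Statist. Plann. Inference} 142, 2619--2628.
\bibitem[Cochran(1937)]{Coc} Cochran, W.~G. (1937). Problems arising in the analysis of a series of similar experiments. \emph{Suppl. J. Roy. Statist. Soc.} 4, 102--118.
\bibitem[Compton and Valiant(2023)]{CV} Compton, S. and G. Valiant (2023). Near-optimal mean estimation with unknown, heteroskedastic variances. arXiv:2312.02417.
\bibitem[Devroye et~al.(2020)]{DLLZ} Devroye, L., S. Lattanzi, G. Lugosi and N. Zhivotovskiy (2020). On mean estimation for heteroscedastic random variables. arXiv:2010.11537.
\bibitem[Elfessi and Pal(1992)]{EP} Elfessi, A. and N. Pal (1992). A note on the common mean of two normal populations with order restricted variances. \emph{Comm. Statist. Theory Methods} 21, 3177--3184.
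\bibitem[Graybill and Deal(1959)]{GD} Graybill, F.~A. and R.~B. Deal (1959). Combining unbiased estimators. \emph{Biometrics} 15, 543--550.
\bibitem[Gu and Chen(2022)]{GC} Gu, J. and S.~X. Chen (2022). Weighted distributed estimation under heterogeneity. arXiv:2209.06482.
\bibitem[Hahn and Newey(2004)]{HN} Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.
\bibitem[Han et~al.(2026)]{HSS} Han, Y., A. Shetty and J. Shkrob (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
\bibitem[K\'ezdi et~al.(2002)]{KHS} K\'ezdi, G., J. Hahn and G. Solon (2002). Jackknife minimum distance estimation. \emph{Econom. Lett.} 76, 35--45.
\bibitem[Liang and Yuan(2020)]{LY} Liang, Y. and H. Yuan (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. \emph{Proc. 33rd Conference on Learning Theory}.
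\bibitem[Lin and Zeng(2010)]{LZ} Lin, D.~Y. and D. Zeng (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. \emph{Biometrika} 97, 321--332.
\bibitem[Nair(1982)]{Nair} Nair, K.~A. (1982). An estimator of the common mean of two normal populations. \emph{J. Statist. Plann. Inference} 6, 119--122.
\bibitem[Neyman and Scott(1948)]{NS} Neyman, J. and E.~L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem[Robinson(1987)]{Rob} Robinson, P.~M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.
\bibitem[Steland and Chang(2017)]{SC} Steland, A. and Y.-T. Chang (2017). Jackknife variance estimation for general two-sample statistics and applications to common mean estimators under ordered variances. arXiv:1710.01898.
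\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\end{document}
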